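\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\cP}{\mathcal{P}_2}
\newcommand{\cG}{\mathcal{G}_\kappa}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Exact regularization for forward Euler]{Forward Euler for the KL Gradient Flow: Exact Regularization and First-Order Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

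\begin{document}

\begin{abstract}
Xu and Li showed that forward Euler can fail for the Wasserstein gradient flow of the Kullback--Leibler (KL) divergence. Mollifying the functional makes the scheme well defined, but changes both the flow and the minimizer. We show that this bias is unnecessary. Restricting the Donsker--Varadhan formula to $\kappa$-semiconvex test functions gives a functional that is continuously differentiable on all of $\mathcal P_2(\R^d)$, has the target as its only minimizer, and agrees with KL along regular solutions of the Fokker--Planck equation. At a \emph{fixed} $\kappa$, forward Euler for this functional converges to those solutions at first order, although its gradient is not Lipschitz. With $N$ deterministic particles and step size $h$, the $W_2$ error is $O(h+N^{-1/d})$ in every dimension, with no relation imposed between $h$ and $N$. Both orders are sharp. For smooth targets that are strongly log-concave at infinity, the bound is uniform in time along decreasing step sizes. We also prove that no other exact regularization is as convex as this one.
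\end{abstract}

\maketitle

\section{Introduction}

Many problems in sampling and variational inference ask for
\begin{equation}\label{eqn:min}
\operatorname{argmin}_{\rho\in\cP(\R^d)}F[\rho]\,,\qquad F[\rho]=\KL[\rho|\rho^*]\,,\qquad \rho^*=e^{-U}\,.
\end{equation}
The steepest descent of $F$ in the Wasserstein metric is the Fokker--Planck equation~\cite{JKO,AGS},
\begin{equation}\label{eqn:FP}
\partial_t\mu_t=\nabla\cdot\Bigl(\mu_t\nabla\ln\frac{\mu_t}{\rho^*}\Bigr)=\Delta\mu_t+\nabla\cdot(\mu_t\nabla U)\,.
\end{equation}
Its simplest time discretization is forward Euler (FE), also called Wasserstein gradient descent:
\begin{equation}\label{eqn:FE}
\rho_{n+1}=\Bigl(\operatorname{Id}-h_n\nabla\tfrac{\delta F}{\delta\rho}\big|_{\rho_n}\Bigr)_\#\rho_n\,.
\end{equation}

Xu and Li~\cite{XL} showed that~\eqref{eqn:FE} need not approximate~\eqref{eqn:FP}, however small the steps are. Each step uses up two derivatives, and the iterates leave the set on which $F$ is differentiable. They repaired the scheme on bounded domains by mollifying $F$ with a Gaussian kernel. They left two questions open: whether the repaired scheme is first-order accurate, and whether the minimizers of the new functional are close to $\rho^*$.

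Behind both questions is a tension. A regularization is expected to change the problem, so one must remove it to gain accuracy, and stability deteriorates as it is removed. This paper asks whether the tension is real.

\medskip
\begin{center}
\textbf{Main Question:} \emph{Is there one differentiable functional on $\cP(\R^d)$\\ whose FE scheme converges to~\eqref{eqn:FP} itself?}
\end{center}
\medskip

For regular solutions of~\eqref{eqn:FP}, the answer is yes. We construct a functional $F^\kappa$ with the following properties.
\begin{enumerate}
\item \emph{It has no bias.} Its only minimizer is $\rho^*$. Once $\kappa$ exceeds a threshold determined by the solution $\mu_t$, it has the same value and gradient as $F$ along that solution.
\item \emph{FE is first-order accurate.} The parameter $\kappa$ stays fixed as $h\to0$. With $N$ particles the error is $O(h+N^{-1/d})$, and the admissible step size does not depend on $N$.
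\item \emph{Errors do not grow exponentially}, although $F^\kappa$ is not convex. This holds for a class of targets that includes multimodal ones.
\end{enumerate}
Thus both questions of~\cite{XL} have affirmative answers once the mollified functional is replaced by $F^\kappa$.

\subsection{Brief overview}
The functional is
\begin{equation}\label{eqn:def}
F^\kappa[\rho]=\sup\Bigl\{\int g\,d\rho\ :\ g+\tfrac\kappa2|x|^2\text{ is convex},\ \int e^g\,d\rho^*=1\Bigr\}\,.
\end{equation}
Without the convexity constraint, this is the Donsker--Varadhan formula for $F$, with maximizer $\ln(\rho/\rho^*)$. The constraint is therefore inactive when $\nabla^2\ln(\rho/\rho^*)\succeq-\kappa I$. It acts as a limiter, which leaves~\eqref{eqn:FE} alone until an iterate becomes rough. Section~\ref{sec:functional} shows that the constraint nevertheless makes $F^\kappa$ finite and differentiable at every measure, including atomic ones. It also shows that the choice~\eqref{eqn:def} is forced (Theorem~\ref{thm:unique}).

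The usual analysis of FE needs a Lipschitz gradient, and no exact regularization has one. Section~\ref{sec:FE} supplies a substitute. A step of size $h$ dissipates an amount $hD$ of the squared error, where $D$ is a relative entropy with respect to the exact solution. A reverse logarithmic Sobolev inequality bounds the squared velocity error by a multiple of $\sqrt D+D$. The cost of taking the step explicitly is then of order $h^2\sqrt D$, and
\[
h^2\sqrt D-hD\le h^3/4\,.
\]
A loss of $h^3$ per step in the squared error is what first-order accuracy requires (Theorem~\ref{thm:finite}). For long times, we measure the error by a Moreau envelope of the relative entropy. This cancels the negative curvature of $F^\kappa$ (Theorem~\ref{thm:long}).

There is a computational price. The scheme is explicit in time, but its velocity has no closed form. For $N$ particles, each step solves an unconstrained concave maximization in $N(d+1)$ variables, of the type met in semi-discrete optimal transport.

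\subsection{Related works}
The entropy is usually treated implicitly, as in the JKO scheme~\cite{JKO} and its forward--backward variant~\cite{SKL}. For explicit schemes, Cavagnari, Savar\'e and Sodini~\cite{CSS1} proved the rate $O(\sqrt h)$ for $\lambda$-dissipative vector fields. They also showed that, for $d\ge2$, continuous geodesically convex functionals are convex along all couplings~\cite{CSS2}. This obstructs convex approximations of the entropy, and it motivates our use of semiconvexity.

Deterministic particle methods for diffusion commonly use mollification~\cite{CCP,CJT,CESW} or Moreau--Yosida regularization~\cite{LMSS}. The latter leads, as our method does, to Laguerre cells, and Natale~\cite{Nat} analyzed it for porous medium flows by a modulated energy. Deng, Gangbo and Wang~\cite{DGW} proved convergence of implicit particle methods under the scaling $N\epsilon^d\to\infty$. Agazzi, Bruno, Pasqualotto and Rigollet~\cite{ABPR} proved uniform-in-time convergence of a nonlocal transport equation to the heat equation, with polynomial particle estimates for $d=1$. In all these works a regularization parameter must vanish in the limit. Here it stays fixed, and the rate in $N$ is the best possible in every dimension.

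Restricting the test functions in the Donsker--Varadhan formula is an idea of~\cite{DM,BDK}. Particle descent with Lipschitz test functions was proposed in~\cite{Gu}. Problem~\eqref{eqn:def} is also a shape-constrained maximum likelihood problem, and its convex-order optimality condition mirrors the one for log-concave projections~\cite{DSS}. The use of a Moreau envelope as a Lyapunov function for explicit steps is due to Davis and Drusvyatskiy~\cite{DD}.

\section{Basics and notations}

\subsection{Notations}
\begin{itemize}
\item[--] \textbf{Measures.} We write $\cP=\cP(\R^d)$ and identify an absolutely continuous measure with its density. The relative Fisher information is $\mathcal I[p|\nu]=\int|\nabla\ln(p/\nu)|^2\,dp$.
\item[--] \textbf{Semiconvex functions.} A function $g:\R^d\to\R$ is $\kappa$-semiconvex if $\phi=g+\frac\kappa2|x|^2$ is convex. We set $\partial g(x)=\partial\phi(x)-\kappa x$. Higher derivatives are measured in operator norm.
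\item[--] \textbf{Lifting.} Let $L^2=L^2([0,1];\R^d)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The lift of $H:\cP\to\R$ is $\tilde H(X)=H[\Law X]$. We call $H$ (continuously) \emph{L-differentiable} if $\tilde H$ is (continuously) Fr\'echet differentiable. We call it \emph{$\lambda$-semiconvex} if $\tilde H+\frac\lambda2\|\cdot\|^2$ is convex.
\item[--] \textbf{Time.} Solutions of~\eqref{eqn:FP} are denoted by $\mu_t$ and iterates by $\rho_n$. We put $t_n=\sum_{k<n}h_k$.
\end{itemize}

The following assumption holds throughout.

\begin{assumption}[Target]\label{asp:U}
$U\in C^2(\R^d)$, $|\nabla^2U|\le\beta$, and $\rho^*=e^{-U}\in\cP$.
\end{assumption}

We fix $\kappa>0$ and write $\Lambda=\kappa+\beta$.

\subsection{Standard facts}
The gradient of an L-differentiable functional at $X$ is a function of $X$. A continuously L-differentiable functional is Wasserstein differentiable, with the same gradient~\cite[Proposition 5.25 and Theorem 5.64]{CD}.

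For probability measures $q,\nu$ and $w\in L^1(q)$, the Donsker--Varadhan inequality states that
\begin{equation}\label{eqn:DV}
\int w\,dq\le\KL[q|\nu]+\ln\int e^w\,d\nu\,.
\end{equation}

We also use Strassen's theorem~\cite{Str}. If $\rho,p\in\cP$ satisfy $\int\chi\,d\rho\le\int\chi\,dp$ for every Lipschitz convex $\chi$, then there are $X\sim\rho$ and $Y\sim p$ with $\E[Y|X]=X$.

\section{An exact regularization of the KL divergence}\label{sec:functional}

Let $\cG$ be the set of $\kappa$-semiconvex $g$ with $\int e^g\,d\rho^*=1$, so that $F^\kappa[\rho]=\sup_{g\in\cG}\int g\,d\rho$. Set
\[
S^\kappa=\{e^g\rho^*:g\in\cG\}\cap\cP\,.
\]

\subsection{Exactness and differentiability}
We begin with a pointwise bound.

\begin{lemma}\label{lem:pointwise}
Let $c_0=\frac d2\ln\frac{\Lambda}{2\pi}$. For $g\in\cG$, $x\in\R^d$ and $\xi\in\partial g(x)$,
\begin{equation}\label{eqn:pointwise}
g(x)-U(x)+\frac{|\xi-\nabla U(x)|^2}{2\Lambda}\le c_0\,.
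\end{equation}
\end{lemma}

\begin{proof}
Let $p=e^{g-U}$ and $s=\xi-\nabla U(x)$. Since $\ln p$ is $\Lambda$-semiconvex, $p(x+z)\ge p(x)e^{s\cdot z-\Lambda|z|^2/2}$. Integrate in $z$.
\end{proof}

In particular, each $g\in\cG$ has at most quadratic growth. Since $0\in\cG$,
\begin{equation}\label{eqn:bounds}
0\le F^\kappa[\rho]\le c_0+\int U\,d\rho<\infty\,.
\end{equation}
The next result describes the maximizer. It spreads $\rho$ into a density $p_\rho$ by a martingale.

\begin{proposition}\label{prop:structure}
For each $\rho\in\cP$, the supremum in~\eqref{eqn:def} is attained by a unique $g_\rho\in\cG$. This function is differentiable $\rho$-a.e., $\nabla g_\rho\in L^2(\rho)$, and $p_\rho:=e^{g_\rho}\rho^*$ belongs to $S^\kappa$. There are $X\sim\rho$ and $Y\sim p_\rho$ with
\begin{equation}\label{eqn:martingale}
\E[Y|X]=X\,,\qquad \nabla g_\rho(X)=\nabla g_\rho(Y)+\kappa(Y-X)\,.
\end{equation}
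With $\sigma_\rho=\|Y-X\|$,
\begin{equation}\label{eqn:value}
F^\kappa[\rho]=\KL[p_\rho|\rho^*]+\tfrac\kappa2\sigma_\rho^2\,.
\end{equation}
\end{proposition}

\begin{proof}
Existence and uniqueness are proved in Appendix~\ref{app:diff}. Write $g=g_\rho$, $p=p_\rho$ and $\phi=g+\frac\kappa2|x|^2$.

Let $\chi$ be convex and Lipschitz. For $t\in(0,1]$, the function $g+t(\chi-\phi)$ is $\kappa$-semiconvex. Its exponential is $\rho^*$-integrable, since this is true at $t=0$ and $t=1$. After normalization it competes with $g$, so
\[
\int(\chi-\phi)\,d\rho\le\frac1t\ln\int e^{t(\chi-\phi)}\,dp\le\int\frac{e^{t(\chi-\phi)}-1}{t}\,dp\,.
\]
Monotone convergence as $t\downarrow0$ gives
\begin{equation}\label{eqn:VI}
\int(\chi-\phi)\,d\rho\le\int(\chi-\phi)\,dp\,.
\end{equation}
The choice $\chi=0$ yields $\int\phi\,dp\le\int\phi\,d\rho<\infty$. Since $\int g_-\,dp\le1$, it follows that $p\in\cP$. Replacing $\chi$ by $M\chi$ in~\eqref{eqn:VI} and letting $M\to\infty$ gives $\int\chi\,d\rho\le\int\chi\,dp$. Strassen's theorem now provides a pair $(X,Y)$ with $\E[Y|X]=X$.

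Let $s(x)\in\partial\phi(x)$ be any Borel selection. By~\eqref{eqn:pointwise}, $s(X)\in L^2$. Hence
\[
0\le\E\bigl[\phi(Y)-\phi(X)-s(X)\cdot(Y-X)\bigr]=\int\phi\,dp-\int\phi\,d\rho\le0\,.
\]
The integrand is nonnegative, so it vanishes almost surely. This means that $s(X)\in\partial\phi(Y)$. As $Y$ has a density, $s(X)=\nabla\phi(Y)$ almost surely.

The right side does not depend on the selection. Taking the lexicographically largest and smallest elements of $\partial\phi(x)$, we see that $\partial\phi(X)$ is almost surely a singleton. This proves differentiability and~\eqref{eqn:martingale}. Finally, $\E\phi(X)=\E\phi(Y)$ and $\|Y\|^2-\|X\|^2=\sigma_\rho^2$ give~\eqref{eqn:value}.
\end{proof}

\begin{theorem}\label{thm:properties}
For every $\kappa>0$ the following hold.
\begin{enumerate}
\item $F^\kappa\le F$. If $\rho\in S^\kappa$, then $g_\rho=\ln(\rho/\rho^*)$ and $F^\kappa[\rho]=F[\rho]$.
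\item The target $\rho^*$ is the only minimizer of $F^\kappa$.
\item $F^\kappa$ is $\kappa$-semiconvex and continuously L-differentiable on all of $\cP$. Its first variation at $\rho$ is $g_\rho$, and its Wasserstein gradient is $\nabla g_\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
The bound $F^\kappa\le F$ is~\eqref{eqn:DV}. For $\rho\in S^\kappa$, the admissible function $\ln(\rho/\rho^*)$ attains it. By~\eqref{eqn:value}, $F^\kappa[\rho]=0$ forces $p_\rho=\rho^*$ and $\sigma_\rho=0$, hence $\rho=\rho^*$. Part (3) is proved in Appendix~\ref{app:diff}.
\end{proof}

The FE scheme for $F^\kappa$ is therefore well defined for every $\rho_0\in\cP$ and all step sizes:
\begin{equation}\label{eqn:scheme}
X_{n+1}=X_n-h_n\nabla g_{\rho_n}(X_n)\,,\qquad\rho_n=\Law X_n\,.
\end{equation}
Whenever $\rho_n\in S^\kappa$, this is the original step~\eqref{eqn:FE}.

\subsection{The particle scheme}
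The scheme~\eqref{eqn:scheme} moves atoms without splitting them. Their velocities solve a finite-dimensional problem.

\begin{proposition}\label{prop:particles}
Let $\rho=\sum_{i=1}^Nm_i\delta_{x_i}$ with $m_i>0$. For $a\in\R^N$ and $\xi\in(\R^d)^N$, set
\[
g_{a,\xi}(y)=\max_i\Bigl\{a_i+\xi_i\cdot(y-x_i)-\tfrac\kappa2|y-x_i|^2\Bigr\}\,.
\]
The concave function $J(a,\xi)=1+\sum_im_ia_i-\int e^{g_{a,\xi}}\,d\rho^*$ has a unique maximizer. At this point $J=F^\kappa[\rho]$, $g_{a,\xi}=g_\rho$ and $\xi_i=\nabla g_\rho(x_i)$.
\end{proposition}

\begin{proof}
Let $z=\int e^{g_{a,\xi}}\,d\rho^*$. Since $a_i\le g_{a,\xi}(x_i)$ and $1-z\le-\ln z$,
\[
J(a,\xi)\le\int(g_{a,\xi}-\ln z)\,d\rho\le F^\kappa[\rho]\,.
\]
For $a_i=g_\rho(x_i)$ and $\xi_i=\nabla g_\rho(x_i)$ we have $g_{a,\xi}\le g_\rho$, so $J\ge F^\kappa[\rho]$. At any maximizer, both inequalities above are therefore equalities. Thus $z=1$, $g_{a,\xi}=g_\rho$ and $a_i=g_\rho(x_i)$. The $i$-th paraboloid touches $g_\rho$ from below at $x_i$, which determines $\xi_i$.
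\end{proof}

Adding a constant to $U$ only shifts $a$. The normalization of $\rho^*$ is not needed.

\subsection{The regularization is canonical}
One might hope for an exact regularization that is more convex, or that has a Lipschitz gradient like the functional of~\cite{XL}. Neither exists.

\begin{theorem}\label{thm:unique}
Let $H:\cP\to\R$ be L-differentiable. Suppose that at every $p\in S^\kappa$ it has value $F[p]$ and gradient $\nabla\ln(p/\rho^*)$.
\begin{enumerate}
\item If $H$ is $\lambda$-semiconvex with $\lambda\le\kappa$, then $\lambda=\kappa$ and $H=F^\kappa$.
\item The gradient of $\tilde H$ is not Lipschitz.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix $\rho$ and take $(X,Y)$ from Proposition~\ref{prop:structure}. Since $\nabla\tilde H(X)$ is a function of $X$, we have $\langle\nabla\tilde H(X),Y-X\rangle=0$. By~\eqref{eqn:martingale}, $\langle\nabla\tilde H(Y),X-Y\rangle=\kappa\sigma_\rho^2$. The semiconvexity inequalities at $Y$ and at $X$ give
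\[
F[p_\rho]+\bigl(\kappa-\tfrac\lambda2\bigr)\sigma_\rho^2\le H[\rho]\le F[p_\rho]+\tfrac\lambda2\sigma_\rho^2\,.
\]
For a Dirac mass $\sigma_\rho>0$, so $\lambda=\kappa$. Then~\eqref{eqn:value} shows that $H=F^\kappa$.

(2) Let $\chi\ge0$ be a nonzero smooth function supported in the unit ball. Let $\theta_k=\chi\,(\cos kx_1-c_k)$, where $c_k\in[-1,1]$ is chosen so that $\int\theta_k\,d\rho^*=0$. For a small $\delta>0$ independent of $k\ge1$, the measures $p_k=(1+\delta k^{-2}\theta_k)\rho^*$ lie in $S^\kappa$. For large $k$ they satisfy $\mathcal I[p_k|\rho^*]^{1/2}\ge c/k$.

On the ball, the densities are bounded below. Solving a Neumann problem there gives a flux with divergence $\rho^*-p_k$ and $L^2$ norm $O(k^{-2})$. The Benamou--Brenier formula, applied to the linear interpolation, yields $W_2(p_k,\rho^*)=O(k^{-2})$. The gradient of $H$ vanishes at $\rho^*$, so a Lipschitz bound would give $c/k\le Ck^{-2}$ for all large $k$.
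\end{proof}

For $d\ge2$, part (1) and the result of~\cite{CSS2} recalled in the introduction show that such an $H$ is never geodesically convex.

\section{Forward Euler for the regularized KL divergence}\label{sec:FE}

\subsection{A substitute for smoothness}
Fisher information is not controlled by relative entropy in general. Under a one-sided bound on the Hessian of $\ln p$, it is.

\begin{lemma}[Reverse logarithmic Sobolev inequality]\label{lem:reverse}
Let $p$ and $\nu=e^{-V}$ be probability densities on $\R^d$. Suppose that $\ln p$ is $\Lambda$-semiconvex and that $\nabla V$ is $\Lambda$-Lipschitz. Then, for an absolute constant $C_1$,
\[
\mathcal I[p|\nu]\le C_1d\Lambda\Bigl(\sqrt{\KL[p|\nu]}+\KL[p|\nu]\Bigr)\,.
\]
\end{lemma}

The proof is in Appendix~\ref{app:reverse}. From now on,
\[
B=(2C_1+1)\,d\Lambda\,.
\]
The next proposition compares the gradient of $F^\kappa$ at an arbitrary measure with the velocity field of a regular one.

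\begin{proposition}\label{prop:key}
Let $\nu=e^u\rho^*$ be a probability measure such that $\nabla u$ is $\ell$-Lipschitz, with $\ell\le\kappa/2$. For $X\sim\rho\in\cP$, set
\[
G=\nabla g_\rho(X)-\nabla u(X)\,,\qquad D=\KL[p_\rho|\nu]+\tfrac\kappa2\sigma_\rho^2\,.
\]
Then, for every $Z\in L^2$,
\begin{align}
\langle G,Z-X\rangle&\le\KL[\Law Z|\nu]+\tfrac{\kappa+\ell}2\|Z-X\|^2-\bigl(1-\tfrac\ell\kappa\bigr)D\,,\label{eqn:dissipation}\\
\|G\|^2&\le B\bigl(\sqrt D+D\bigr)\,.\label{eqn:slope}
\end{align}
\end{proposition}

\begin{proof}
The function $w=g_\rho-u=\ln(p_\rho/\nu)$ is $(\kappa+\ell)$-semiconvex, so
\[
\langle G,Z-X\rangle\le\E w(Z)-\E w(X)+\tfrac{\kappa+\ell}2\|Z-X\|^2\,.
\]
By~\eqref{eqn:DV}, $\E w(Z)\le\KL[\Law Z|\nu]$. The quantities $\E w(X)$ and $\|G\|$ depend only on the law of $X$, so we may compute them with the pair $(X,Y)$ of Proposition~\ref{prop:structure}. By~\eqref{eqn:value} and $\E[Y|X]=X$,
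\[
\E w(X)=D+\E\bigl[u(Y)-u(X)\bigr]\ge D-\tfrac\ell2\sigma_\rho^2\ge\bigl(1-\tfrac\ell\kappa\bigr)D\,.
\]
This proves~\eqref{eqn:dissipation}.

By~\eqref{eqn:martingale}, $G=\E[\nabla w(Y)+\nabla u(Y)-\nabla u(X)\,|\,X]$. Hence
\[
\|G\|^2\le2\mathcal I[p_\rho|\nu]+2\ell^2\sigma_\rho^2\le2\mathcal I[p_\rho|\nu]+\kappa D\,.
\]
Lemma~\ref{lem:reverse} applies with $V=U-u$ and gives~\eqref{eqn:slope}.
\end{proof}

\subsection{First-order accuracy}
Write a solution of~\eqref{eqn:FP} as $\mu_t=e^{u_t}\rho^*$. Its trajectories satisfy
\begin{equation}\label{eqn:traj}
\dot Z_t=-\nabla u_t(Z_t)\,,\qquad\ddot Z_t=a_t(Z_t)\,,\qquad a_t:=\nabla^2u_t\nabla u_t-\partial_t\nabla u_t\,.
\end{equation}

\begin{definition}[Regular solution]
A $W_2$-continuous solution $\mu_t\in\cP$ is \emph{$\kappa$-regular} on $[0,T]$ if $\nabla u$ is continuous on $[0,T]\times\R^d$ and $C^1$ for $t>0$, each $\nabla u_t$ is $\frac\kappa2$-Lipschitz, and
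\[
A_T:=\int_0^T\|a_t\|_{L^2(\mu_t)}\,dt<\infty\,.
\]
\end{definition}

For such a solution, the flow of~\eqref{eqn:traj} carries $\mu_s$ to $\mu_t$~\cite[Proposition 8.1.8]{AGS}. Sufficient conditions for regularity are given in Lemma~\ref{lem:decay}. No regularity is required of the iterates.

\begin{theorem}\label{thm:finite}
Let $\mu_t$ be $\kappa$-regular on $[0,T]$. Run~\eqref{eqn:scheme} from any $\rho_0\in\cP$, with steps $h_n\le h\le1/(4B)$. Then, for $t_n\le T$,
\[
W_2(\rho_n,\mu_{t_n})\le e^{5\kappa t_n/4}\Bigl(W_2(\rho_0,\mu_0)+\bigl(B\kappa^{-1/2}+A_T\bigr)h\Bigr)\,.
\]
The same bound holds for $\bigl(\frac12\sum_{k<n}h_k\KL[p_{\rho_k}|\mu_{t_k}]\bigr)^{1/2}$.
\end{theorem}

\begin{proof}
Couple $X_0\sim\rho_0$ and $Z_0\sim\mu_0$ optimally, and let $Z_t$ follow~\eqref{eqn:traj}. Put $\Delta_n=Z_{t_n}-X_n$. Let $G_n,D_n$ be given by Proposition~\ref{prop:key} with $X=X_n$, $\nu=\mu_{t_n}$ and $\ell=\kappa/2$. Taylor's formula gives
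\begin{equation}\label{eqn:step}
\begin{gathered}
\Delta_{n+1}=\Delta_n+h_nG_n-h_n\bigl(\nabla u_{t_n}(Z_{t_n})-\nabla u_{t_n}(X_n)\bigr)+r_n\,,\\
\|r_n\|\le h_n\int_{t_n}^{t_{n+1}}\|a_t(Z_t)\|\,dt\,.
\end{gathered}
\end{equation}
Apply~\eqref{eqn:dissipation} with $Z=Z_{t_n}$, for which the entropy term vanishes. Together with~\eqref{eqn:slope}, it gives
\begin{align*}
\|\Delta_n+h_nG_n\|^2&\le\bigl(1+\tfrac32\kappa h_n\bigr)\|\Delta_n\|^2-h_nD_n+Bh_n^2\bigl(\sqrt{D_n}+D_n\bigr)\\
&\le\bigl(1+\tfrac32\kappa h_n\bigr)\|\Delta_n\|^2-\tfrac12h_nD_n+B^2h_n^3\,.
\end{align*}
The second line uses $Bh_n\le\frac14$ and $Bh_n\sqrt{D_n}\le\frac14D_n+B^2h_n^2$. Define
\[
P_n^2=\tfrac12\sum_{k<n}h_kD_k+\frac{B^2h^2}\kappa\,,\qquad E_n^2=\|\Delta_n\|^2+P_n^2\,.
\]
Since $B^2h_n^3\le\kappa h_nP_n^2$, we obtain $\|\Delta_n+h_nG_n\|^2+P_{n+1}^2\le(1+\frac32\kappa h_n)E_n^2$. By~\eqref{eqn:step} and the triangle inequality,
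\[
E_{n+1}\le\bigl(1+\tfrac34\kappa h_n\bigr)E_n+\tfrac\kappa2h_nE_n+\|r_n\|\,.
\]
Iterate, using $\sum_{k<n}\|r_k\|\le hA_T$. Both quantities in the statement are at most $E_n$.
\end{proof}

\begin{remark}
Suppose the velocity in step $n$ is computed with an $L^2$ error $e_n$. This adds $h_ne_n$ to the bound on $\|r_n\|$. An accuracy $e_n=O(h)$ in the inner problem therefore preserves first order.
\end{remark}

\subsubsection{Example: the counterexample of Xu and Li}
Let $d=1$, let $\rho^*$ be the standard Gaussian, and let $\rho_0=\mu_0\propto e^{-V_0}$. Here $V_0=x^2/2$ for $|x|<1$, and $V_0=|x|-1/2$ otherwise. The unregularized iterates satisfy $F[\rho_n]>0.019$ for all $n$ and all steps in $(0,1)$~\cite[Theorem 3.3]{XL}. We check that this solution is $2$-regular.

The function $u_0=\frac12(|x|-1)_+^2+\mathrm{const}$ is convex, and $\mu_0$ is log-concave. Both properties are preserved by Mehler's formula, by the inequalities of H\"older and Pr\'ekopa. Thus $0\le u_t''\le1$, and $|u_t'(x)|\le|x|$ by symmetry.

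Let $s^2=1-e^{-2t}$. Let $\E_x$ denote expectation under the density proportional to $\exp\bigl(-V_0(y)-(x-e^{-t}y)^2/(2s^2)\bigr)$. Then
\[
u_t''(x)=1+e^{2t}\bigl(\E_x[V_0'^2]-(\E_xV_0')^2-\E_xV_0''\bigr)\,.
\]
This density has variance at most $s^2e^{2t}$ by the Brascamp--Lieb inequality. Hence $|\partial_x\E_x\theta|\le\|\theta\|_\infty/s$ for bounded $\theta$. Since $|V_0'|,|V_0''|\le1$, we get $|u_t'''|\le4e^{2t}/s$, and so
\[
|a_t(x)|=|u_t'''-u_t'-xu_t''+u_t''u_t'|\le4e^{2t}/s+3|x|\,.
\]
It follows that $A_T<\infty$. With $\kappa=2$, the scheme~\eqref{eqn:scheme} takes the same first step as the failing scheme and produces the same discontinuous $\rho_1$. It then converges with error $O(h)$ on every bounded time interval.

\subsection{Long times and convergence to the target}
The factor $e^{5\kappa t/4}$ reflects the nonconvexity of $F^\kappa$, which is unavoidable by Theorem~\ref{thm:unique}. We now remove this factor.

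\begin{assumption}\label{asp:long}
$U$ is smooth, its derivatives of orders $2,3,4$ are bounded, and $\nabla U(0)=0$. There are $\alpha>0$ and $R\ge0$ such that $\nabla^2U(x)\succeq\alpha I$ for $|x|\ge R$. The initial datum is $\mu_0=e^{u_0}\rho^*$, where $u_0\in C^3$ has bounded derivatives of orders $1,2,3$.
\end{assumption}

For example, $\rho^*$ may be any finite mixture of Gaussians with a common covariance, after a translation, and $\mu_0$ any Gaussian with that covariance.

In this subsection, the constants $c,C,K>0$ depend only on $U$ and $u_0$. \emph{When $R=0$, they depend only on $\alpha$ and the derivative bounds, and not on $d$.}

\begin{lemma}\label{lem:decay}
Under Assumption~\ref{asp:long}, for all $t\ge0$ and $q\in\cP$,
\begin{gather}
\|\nabla^ku_t\|_\infty\le Ke^{-ct}\quad(k=1,2,3)\,,\qquad|a_t(x)|\le Ce^{-ct}(d+|x|)\,,\label{eqn:decay}\\
W_2(\mu_t,\rho^*)\le Ce^{-ct}\,,\qquad W_2^2(q,\mu_t)\le C\,\KL[q|\mu_t]\,.\label{eqn:talagrand}
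\end{gather}
Moreover, $\int|x|^2\,d\mu_t\le Cd$. In particular, $\mu_t$ is $\kappa$-regular on every $[0,T]$ for $\kappa\ge2K$.
\end{lemma}

Estimates of this kind are known, see~\cite{Con,FMS}. Appendix~\ref{app:decay} proves the version stated here.

\begin{theorem}\label{thm:long}
Let Assumption~\ref{asp:long} hold, and let $\kappa\ge\kappa_0:=\max\{2K,\beta,1\}$. Run~\eqref{eqn:scheme} from any $\rho_0\in\cP$, with nonincreasing steps and $h_0\le1/(4B)$. Then, as long as $s_n:=d\kappa^2\sum_{k<n}h_k^2\le1$,
\[
W_2(\rho_n,\mu_{t_n})\le C\Bigl(\sqrt\kappa\,W_2(\rho_0,\mu_0)+d\kappa h_0+s_n\Bigr)\,.
\]
\end{theorem}

\begin{proof}
We measure the error by
\[
\Phi_n=\min_{q\in\cP}\Bigl\{\KL[q|\mu_{t_n}]+\tfrac\kappa2W_2^2(q,\rho_n)\Bigr\}\,.
\]
The minimum exists by weak compactness and lower semicontinuity. By~\eqref{eqn:talagrand}, and by the choice $q=\mu_0$ at $n=0$,
\begin{equation}\label{eqn:Phi}
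W_2(\rho_n,\mu_{t_n})\le C\sqrt{\Phi_n}\,,\qquad\Phi_0\le\tfrac\kappa2W_2^2(\rho_0,\mu_0)\,.
\end{equation}

Fix $n$, and write $h=h_n$, $\Phi=\Phi_n$ and $\ell=Ke^{-ct_n}\le\kappa/2$. Let $q$ be a minimizer. Couple $X\sim\rho_n$ and $Z\sim q$ optimally, and put $\Delta=Z-X$ and $Q=\KL[q|\mu_{t_n}]$. Thus $\Phi=Q+\frac\kappa2\|\Delta\|^2$. Let $G,D$ be given by Proposition~\ref{prop:key} with $\nu=\mu_{t_n}$.

\textbf{Step 1: the curvature cancels.} Since $W_2(p_{\rho_n},\rho_n)\le\sigma_{\rho_n}$, the competitor $p_{\rho_n}$ shows that $S:=D-\Phi\ge0$. By~\eqref{eqn:dissipation},
\[
\langle G,\Delta\rangle\le\bigl(1+\tfrac\ell\kappa\bigr)\Phi-\bigl(1-\tfrac\ell\kappa\bigr)(\Phi+S)\le\tfrac{2\ell}\kappa\Phi-\tfrac12S\,.
\]

\textbf{Step 2: the explicit step.} Expanding the square and using~\eqref{eqn:slope} and $Bh\le\frac14$,
\begin{align*}
Q+\tfrac\kappa2\|\Delta+hG\|^2&\le(1+2\ell h)\Phi+\tfrac{\kappa h}2\Bigl[-S+Bh\bigl(\sqrt\Phi+\Phi+\sqrt S+S\bigr)\Bigr]\\
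&\le(1+2\ell h)\Phi+\tfrac{\kappa Bh^2}2\bigl(\sqrt\Phi+\Phi+Bh\bigr)\,.
\end{align*}
Let $E_n=(\Phi_n+B^2h_n^2)^{1/2}$. Since $\sqrt\Phi+Bh\le2E_n$, it follows that
\begin{equation}\label{eqn:half}
\Bigl(Q+\tfrac\kappa2\|\Delta+hG\|^2+B^2h^2\Bigr)^{1/2}\le\bigl(1+\ell h+\tfrac14\kappa Bh^2\bigr)E_n+\tfrac12\kappa Bh^2\,.
\end{equation}

\textbf{Step 3: transport of the competitor.} Let $Z_t$ solve~\eqref{eqn:traj} on $[t_n,t_{n+1}]$ with $Z_{t_n}=Z$. The flow is a homeomorphism carrying $\mu_{t_n}$ to $\mu_{t_{n+1}}$, so
\[
\KL[\Law Z_{t_{n+1}}|\mu_{t_{n+1}}]=Q\,.
\]
The variable $X'=X-h\nabla g_{\rho_n}(X)$ has law $\rho_{n+1}$. As in~\eqref{eqn:step},
\[
\|Z_{t_{n+1}}-X'\|\le\|\Delta+hG\|+\ell h\|\Delta\|+h\int_{t_n}^{t_{n+1}}\|a_t(Z_t)\|\,dt\,.
\]
Lemma~\ref{lem:decay} gives $\|Z_t\|\le\|Z\|+Kh\le C(d+\sqrt\Phi)$. With $m_n=\int_{t_n}^{t_{n+1}}e^{-ct}\,dt$, the last term is thus at most $Chm_n(d+E_n)$. We also have $\ell h\le Cm_n$ and $\sqrt\kappa h\le1$.

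Use $\Law Z_{t_{n+1}}$ as a competitor for $\Phi_{n+1}$. The triangle inequality, $h_{n+1}\le h_n$ and~\eqref{eqn:half} give
\[
E_{n+1}\le\bigl(1+Cm_n+\kappa Bh_n^2\bigr)E_n+\kappa Bh_n^2+Cd\sqrt\kappa\,h_0m_n\,.
\]
Now $\sum_km_k\le1/c$ and $\sum_{k<n}\kappa Bh_k^2\le Cs_n\le C$. Gr\"onwall's inequality yields $E_n\le C(E_0+s_n+d\sqrt\kappa h_0)$. We conclude by~\eqref{eqn:Phi}.
\end{proof}

\begin{corollary}\label{cor:main}
Let Assumption~\ref{asp:long} hold and fix $\kappa=\kappa_0$.
\begin{enumerate}
\item \emph{(Uniform accuracy.)} Let $h_n=h/(1+nh)$ with $h\le1/(Cd)$. Then $t_n\to\infty$ and
\[
\sup_{n\ge0}W_2(\rho_n,\mu_{t_n})\le C\bigl(W_2(\rho_0,\mu_0)+dh\bigr)\,.
\]
\item \emph{(Particles.)} If, in addition, $\rho_0$ is a best approximation of $\mu_0$ in $W_2$ by $N$ weighted atoms, then
\[
\sup_{n\ge0}W_2(\rho_n,\mu_{t_n})\le C_d\bigl(N^{-1/d}+h\bigr)\,,
\]
where $C_d$ may also depend on $d$.
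\item \emph{(Optimization.)} Let $\rho_0=\mu_0$ and $\eta\in(0,\frac12)$. With a suitable constant step, $W_2(\rho_n,\rho^*)\le\eta$ after $n\le Cd\,\eta^{-1}\ln^2(1/\eta)$ steps.
\end{enumerate}
\end{corollary}

\begin{proof}
In (1), $\sum h_n^2\le h^2+h$ and $t_n\ge\ln(1+nh)$. For (2), a measure with a finite third moment has $N$-point quantization error $O(N^{-1/d})$ in $W_2$~\cite[Section 6]{GL}. For (3), take $T=C\ln(1/\eta)$, $h=\eta/(CdT)$ and $n=\lceil T/h\rceil$ with $C$ large. Then combine Theorem~\ref{thm:long} with~\eqref{eqn:talagrand}.
\end{proof}

\begin{remark}[Sharpness]
By Lemma~\ref{lem:pointwise}, the densities $\mu_t$ are uniformly bounded. Any $N$ balls of radius $c_dN^{-1/d}$ therefore carry at most half of the mass. Hence no measure with $N$ atoms approximates $\mu_t$ to an order better than $N^{-1/d}$.

The order in $h$ is also sharp. For $\rho^*=\mathcal N(0,I)$ and $\rho_0=\mu_0=\mathcal N(m,I)$, the iterates are Gaussian with means $\prod_{k<n}(1-h_k)\,m$. The exact means are $e^{-t_n}m$.
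\end{remark}

\section{Conclusion and Future Work}

The breakdown of FE for the KL divergence can be repaired without changing the regular flow lines or the minimizer. A one-sided Hessian bound on the first variation is enough. It makes the functional differentiable everywhere, and the entropy dissipation absorbs the error of the explicit step. The result is a deterministic particle method with sharp rates and no vanishing bandwidth.

Our results concern $F^\kappa$, and do not settle the questions of~\cite{XL} for the mollified functional. Three further problems remain.
\begin{enumerate}
\item \textbf{Cost of a step.} Corollary~\ref{cor:main} counts gradient evaluations. Each one involves integrals over Laguerre cells, and we have not analyzed their cost.
\item \textbf{Constant steps.} The bound of Theorem~\ref{thm:long} is then $O(h(1+t))$, valid up to times of order $1/h$. We do not know whether the growth in $t$ is real.
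\item \textbf{Other targets.} Assumption~\ref{asp:U} excludes bounded domains and superquadratic potentials, such as the quartic example of~\cite{XL}.
\end{enumerate}

\appendix

\section{Existence of the maximizer and differentiability}\label{app:diff}

\begin{lemma}\label{lem:compact}
Let $\rho_k\to\rho$ in $W_2$, and let $g_k\in\cG$ satisfy $\int g_k\,d\rho_k\to F^\kappa[\rho]$. Then a subsequence of $g_k$ converges locally uniformly to a maximizer for $\rho$.
\end{lemma}

\begin{proof}
The functions $b_k=c_0+U-g_k$ are nonnegative, and $\int(b_k+|x|^2)\,d\rho_k$ is bounded. So there is a bounded sequence $x_k$ along which $b_k(x_k)$ is bounded. By~\eqref{eqn:pointwise}, the sets $\partial g_k(x_k)$ are uniformly bounded. Semiconvexity then bounds $g_k$ from below locally uniformly, while $g_k\le c_0+U$. Hence a subsequence converges locally uniformly to a $\kappa$-semiconvex $g$.

Fatou's lemma gives $z:=\int e^g\,d\rho^*\le1$. Since $b_k\ge0$ and $\int U\,d\rho_k\to\int U\,d\rho$, lower semicontinuity gives $\int g\,d\rho\ge F^\kappa[\rho]$. As $g-\ln z\in\cG$, we must have $z=1$, and $g$ is a maximizer.
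\end{proof}

Taking $\rho_k=\rho$ proves existence in Proposition~\ref{prop:structure}. If there were two distinct maximizers, their average $g$ would satisfy $\int e^g\,d\rho^*<1$ by Cauchy--Schwarz. Normalizing $g$ would then give a larger value. This proves uniqueness.

\begin{proof}[Proof of Theorem~\ref{thm:properties}(3)]
The function
\[
\Psi(X)=\tilde F^\kappa(X)+\tfrac\kappa2\|X\|^2=\sup_{g\in\cG}\E\bigl[g(X)+\tfrac\kappa2|X|^2\bigr]
\]
is convex. By~\eqref{eqn:bounds} it is bounded on bounded sets, hence Lipschitz on them. In particular $F^\kappa$ is $W_2$-continuous. By Lemma~\ref{lem:compact} and uniqueness, $\rho_k\to\rho$ implies $g_{\rho_k}\to g_\rho$ locally uniformly.

For $X\sim\rho$, the vector $s(X)=\nabla g_\rho(X)+\kappa X$ is a subgradient of $\Psi$ at $X$. We claim that $s:L^2\to L^2$ is continuous. Let $X_k\to X$ in $L^2$, with laws $\rho_k$, and write $g_k=g_{\rho_k}$. Passing to a subsequence, we may assume almost sure convergence. Since $g_\rho$ is differentiable at $X$, convergence of the convex functions $g_k+\frac\kappa2|x|^2$ gives $\nabla g_k(X_k)\to\nabla g_\rho(X)$ almost surely.

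The nonnegative variables $b_k(X_k)=(c_0+U-g_k)(X_k)$ converge almost surely, and their means converge to the mean of the limit. By Scheff\'e's lemma they converge in $L^1$. By~\eqref{eqn:pointwise},
\[
|\nabla g_k(X_k)-\nabla U(X_k)|^2\le2\Lambda\,b_k(X_k)\,,
\]
so $|\nabla g_k(X_k)|^2$ is uniformly integrable. This proves the claim. Continuous Fr\'echet differentiability follows from
\[
0\le\Psi(X')-\Psi(X)-\langle s(X),X'-X\rangle\le\langle s(X')-s(X),X'-X\rangle\,.
\]

Finally, let $\rho^\epsilon=(1-\epsilon)\rho+\epsilon\rho'$ with $\rho'\in\cP$. The definition of $F^\kappa$ gives
\[
\int g_\rho\,d(\rho'-\rho)\le\frac{F^\kappa[\rho^\epsilon]-F^\kappa[\rho]}\epsilon\le\int g_{\rho^\epsilon}\,d\rho'-\int g_\rho\,d\rho\,.
\]
We have $g_{\rho^\epsilon}\to g_\rho$ and $g_{\rho^\epsilon}\le c_0+U$. By Fatou's lemma the quotient converges to the left side. Thus $g_\rho$ is the first variation.
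\end{proof}

\section{Proof of Lemma~\ref{lem:reverse}}\label{app:reverse}

Write $k=\KL[p|\nu]$ and $\zeta=\sqrt p-\sqrt\nu$. With $\|\cdot\|_2$ the norm of $L^2(\R^d,dx)$, we have $\|\zeta\|_2^2\le k$. Fix a coordinate direction $e$, and denote derivatives along it by primes. Almost everywhere,
\[
\sqrt p\,\bigl(\ln(p/\nu)\bigr)'=2\zeta'+V'\zeta\,.
\]
It suffices to bound $\|\zeta'\|_2^2$ and $\|V'\zeta\|_2^2$ by $C\Lambda(\sqrt k+k)$, and to sum over the $d$ directions.

\textbf{Step 1: moments of $V'$.} Integrating $\nu(x+te)\ge\nu(x)e^{-tV'(x)-\Lambda t^2/2}$ gives $\int e^{-tV'}\,d\nu\le e^{\Lambda t^2/2}$. Averaging over $t\sim\mathcal N(0,\frac1{2\Lambda})$, and then using $e^s\ge1+s^2/2$ for $s\ge0$, we get
\begin{equation}\label{eqn:subgauss}
\int e^{V'^2/(4\Lambda)}\,d\nu\le\sqrt2\,,\qquad\|V'^2\sqrt\nu\|_2\le4\Lambda\,.
\end{equation}

\textbf{Step 2: the term $V'\zeta$.} On $\{p\le4\nu\}$ we have $|\zeta|\le\sqrt\nu$. This set contributes at most $\|\zeta\|_2\|V'^2\sqrt\nu\|_2\le4\Lambda\sqrt k$.

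On $\Omega=\{p>4\nu\}$ we have $\nu\le\zeta^2\le p$, so $\nu(\Omega)\le k$. Apply Young's inequality $st\le e^s+(t\ln t-t+1)$ with $s=V'^2/(8\Lambda)$ and $t=p/\nu$. Cauchy--Schwarz and~\eqref{eqn:subgauss} give
\[
\int_\Omega V'^2\zeta^2\,dx\le8\Lambda\Bigl(\int_\Omega e^{V'^2/(8\Lambda)}\,d\nu+k\Bigr)\le8\Lambda\bigl(2^{1/4}\sqrt k+k\bigr)\,.
\]

\textbf{Step 3: the term $\zeta'$.} We use a one-sided form of the pointwise interpolation inequality of Maz'ya and Shaposhnikova~\cite{MS}. On each line parallel to $e$, in the sense of distributions,
\[
(\sqrt p)''\ge-\tfrac\Lambda2\sqrt p\,,\qquad(\sqrt\nu)''\le\bigl(\tfrac\Lambda2+\tfrac14V'^2\bigr)\sqrt\nu\,.
\]
Thus $\zeta''\ge-A$, where $A=\frac\Lambda2(\sqrt p+\sqrt\nu)+\frac14V'^2\sqrt\nu$. By~\eqref{eqn:subgauss}, $\|A\|_2\le2\Lambda$.

Let $M$ be the uncentered Hardy--Littlewood maximal operator along these lines. At a point $x$ where $\zeta'$ exists, choose the sign $\pm$ to be that of $\zeta'(x)$. For $t>0$,
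\[
\zeta(x\pm te)-\zeta(x)\ge t|\zeta'(x)|-\tfrac{t^2}2MA(x)\,.
\]
Averaging over $t\in(0,l)$ gives $|\zeta'|\le\frac4lM\zeta+\frac l3MA$. Optimizing in $l$ yields $\zeta'^2\le\frac{16}3\,M\zeta\,MA$. The one-dimensional maximal inequality and Fubini's theorem now give
\[
\|\zeta'\|_2^2\le C\|\zeta\|_2\|A\|_2\le2C\Lambda\sqrt k\,,
\]
with an absolute constant $C$. \qed

\section{Proof of Lemma~\ref{lem:decay}}\label{app:decay}

Let $W_t^x$ solve $dW=-\nabla U(W)\,dt+\sqrt2\,d\mathcal B$ from $x$, where $\mathcal B$ is a Brownian motion. Let $P_tf(x)=\E f(W_t^x)$. By reversibility, $f_t:=e^{u_t}=P_te^{u_0}$. For $t>0$, $u$ is smooth and
\begin{equation}\label{eqn:HJB}
\partial_tu=\Delta u-\nabla U\cdot\nabla u+|\nabla u|^2\,.
\end{equation}

\textbf{Step 1: bounded times, and the case $R=0$.} For $k=1,2,3$, the derivative $\nabla_x^kW_t^x$ solves a linear ordinary differential equation with matrix $-\nabla^2U(W_t^x)$. Its source is a sum of products of lower derivatives with $\nabla^3U$ or $\nabla^4U$. These derivatives are therefore bounded by a deterministic constant $C_T$ on $[0,T]$. If $R=0$, they are bounded by $Ce^{-\alpha t}$, with $C$ independent of $d$.

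Since $|\nabla^kf_0|\le Cf_0$, the chain rule gives the same bounds for $|\nabla^kf_t|/f_t$, and hence for $|\nabla^ku_t|$. This proves the first estimate in~\eqref{eqn:decay} when $R=0$. Steps 2 and 3 treat $R>0$.

\textbf{Step 2: decay of the gradient.} We use a two-point maximum principle as in~\cite{AC}, with a concave modulus as in~\cite{Eb}. Let $r=|x-y|$, $e=(x-y)/r$ and $\gamma=2R(\alpha+\beta)$. Then
\[
(\nabla U(x)-\nabla U(y))\cdot e\ge\alpha r-\gamma\,.
\]
Set $\psi(r)=r+b(1-e^{-\gamma r/2})$, with $b$ so large that $b\gamma e^{-\gamma r/2}\ge4$ for $r\le4\gamma/\alpha$. With $c=\min\{\alpha/2,\gamma/b\}$,
\begin{equation}\label{eqn:modulus}
4\psi''+(\gamma-\alpha r)\psi'\le\gamma-\alpha r-\tfrac12b\gamma^2e^{-\gamma r/2}\le-\gamma-\tfrac\alpha2r\le-c\psi\,.
\end{equation}
Let $\omega=\|\nabla u_0\|_\infty e^{-ct}\psi(r)$ and $\theta=\delta e^{Lt}(1+|x|^2+|y|^2)$, with $\delta>0$.

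Suppose that $\Theta=u_t(x)-u_t(y)-\omega-\theta$ is positive somewhere on $[0,T]\times\R^{2d}$. By Step 1 it attains a positive maximum, necessarily with $t>0$ and $x\ne y$. At this point,
\[
\nabla u_t(x)=\omega_re+\nabla_x\theta\,,\qquad\nabla u_t(y)=\omega_re-\nabla_y\theta\,.
\]
Complete $e$ to an orthonormal basis $e,e_2,\dots,e_d$. Summing the second derivatives of $\Theta$ along $(e,-e)$ and the $(e_j,e_j)$ gives
\[
\Delta u_t(x)-\Delta u_t(y)\le4\omega_{rr}+4d\theta\,.
\]
Since $\nabla u$ is bounded on $[0,T]$, we also have $|\nabla u_t(x)|^2-|\nabla u_t(y)|^2\le C_T\theta$. By~\eqref{eqn:HJB} and~\eqref{eqn:modulus},
\[
0\le\partial_t\Theta\le4\omega_{rr}+(\gamma-\alpha r)\omega_r+c\omega+(C_T-L)\theta\le(C_T-L)\theta\,,
\]
where $C_T$ does not depend on $L$ or $\delta$. This is impossible for $L>C_T$. Letting $\delta\to0$, we obtain $\|\nabla u_t\|_\infty\le\psi'(0)\|\nabla u_0\|_\infty e^{-ct}$.

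\textbf{Step 3: higher derivatives.} The Bismut--Elworthy--Li formula~\cite{EL} reads
\[
\nabla P_sf(x)=\frac1{\sqrt2\,s}\,\E\Bigl[f(W_s^x)\int_0^s(\nabla_xW_\tau^x)^\top d\mathcal B_\tau\Bigr]\,.
\]
Differentiating it and using Step 1 gives $|\nabla^kP_sf|^2\le C_s\sum_{j<k}P_s|\nabla^jf|^2$ for $k=1,2,3$. Three applications with $s=1/3$ yield $|\nabla^kP_1f|^2\le CP_1(f^2)$.

Fix $x$, and let $\bar x$ be the value of $W_1^x$ when the noise is switched off. Then $|W_1^x-\bar x|\le C\sup_{s\le1}|\mathcal B_s|$. Apply the last estimate to $f=f_t-f_t(\bar x)$. By Step 2,
\[
|\nabla^kf_{t+1}(x)|\le Ce^{-ct}f_t(\bar x)\,,\qquad f_{t+1}(x)\ge f_t(\bar x)/C\,.
\]
This proves the first estimate in~\eqref{eqn:decay} for $R>0$. In both cases the second follows, since~\eqref{eqn:HJB} gives
\[
a_t=-\nabla\Delta u_t+\nabla^2U\,\nabla u_t+\nabla^2u_t\,(\nabla U-\nabla u_t)\,.
\]

\textbf{Step 4: transport inequalities.} The potential $U$ is a bounded perturbation of a strongly convex function. By the theorems of Bakry--\'Emery, Holley--Stroock and Otto--Villani~\cite{BGL},
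\[
W_2^2(q,\rho^*)\le C\,\KL[q|\rho^*]\,.
\]
When $R=0$ one may take $C=2/\alpha$, and $\int|x|^2\,d\rho^*\le d/\alpha$.

Following~\cite{KM}, consider the flow of~\eqref{eqn:traj} from time $t$ to time $s$. By~\eqref{eqn:decay}, it converges uniformly as $s\to\infty$ to a map $\mathcal T_t$ with
\[
|\mathcal T_t(x)-x|\le\tfrac Kce^{-ct}\,,\qquad|\mathcal T_t(x)-\mathcal T_t(y)|\ge e^{-K/c}|x-y|\,.
\]
Since $\|\nabla u_s\|_\infty\to0$, we have $\mu_s\to\rho^*$, so $(\mathcal T_t)_\#\mu_t=\rho^*$. The first bound gives the estimates on $W_2(\mu_t,\rho^*)$ and on the second moment. The second gives
\[
W_2^2(q,\mu_t)\le e^{2K/c}\,W_2^2\bigl((\mathcal T_t)_\#q,\rho^*\bigr)\le C\,\KL[(\mathcal T_t)_\#q|\rho^*]\le C\,\KL[q|\mu_t]\,.
\]
This completes the proof. \qed

\end{document}
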